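\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dive}{div}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\jone}{\mathbf{j}_1}
\newcommand{\jtwo}{\mathbf{j}_2}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\BS}{\mathbf{BS}}
\newcommand{\XH}{\mathfrak{X}^{1,2}(S)}

\title{A short derivation of the magnetic force\\ on a current-sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

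\begin{document}
\maketitle

\begin{abstract}
High-field stellarators place large magnetic loads on their coils. When the
coils are modeled by a current-sheet, even the definition of the load requires
care, because the field jumps across the sheet. Robin and Volpe averaged the
fields at a distance $\eps$ on either side. They proved that, for $H^1$
currents, the resulting force converges in every $L^p$, $p<\infty$, to an
explicit bilinear expression. We give a short proof of their theorem. It rests
on one observation: the mean of the two displaced Biot-Savart kernels is the
gradient of $(|\y-\x|^2+\eps^2)^{-1/2}$, up to a negligible error. The terms
responsible for the jump thus cancel before any integral is taken, and one
integration by parts followed by dominated convergence concludes. The same
argument gives a rate of convergence and the limit of a thin 3D current layer.
\end{abstract}

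\section{Introduction}

The coils of a stellarator are often first designed as a current-sheet on a
toroidal Coil Winding Surface (CWS) \cite{Landreman}. The Laplace force on
them grows like the square of the field, and is now among the objectives of
coil optimization codes \cite{RV,Fu}. For a current-sheet, its mathematical
basis is a theorem of Robin and Volpe \cite[Theorem 1]{RV}, which expresses the
force through weakly singular integrals.

Their proof separates the force into two tangential and two normal integrals,
each evaluated on both sides of the sheet. It goes through five lemmas and
appeals twice to a Hardy-Littlewood-Sobolev inequality on manifolds. The
delicate point lies in the normal integrals. These contain the terms that
produce the jump of the field, which are not small on either side, and whose
difference is controlled by an estimate with fractional powers of $\eps$
\cite[Lemma 5]{RV}.

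The other route known to us is through the jump relations of potential theory.
These are classical for H\"older densities \cite{Gunter,CK}, and have been
extended to Lebesgue and Sobolev densities \cite{Kersten,GR,Gerner} and to
rough surfaces \cite{Tolsa}. That route moves the difficulty into the proof of
the two one-sided limits, whereas the force involves only their mean.

Meanwhile, vortex-sheet computations have long used the Rosenhead-Moore
kernel, in which the distance $r$ in the Biot-Savart denominator is replaced by
$\sqrt{r^2+\eps^2}$ (see \cite{LK}). A kernel of the same form gives the
self-force of a thin coil \cite{Hurwitz}, and smooth regularizations of layer
potentials were studied in connection with magnetic forces in \cite{Schl}.

Here we start from the remark that averaging over the two sides of the sheet
is, up to a negligible error, the Rosenhead-Moore regularization. With that
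kernel there are no jump terms to estimate and no cases to distinguish. The
proof reduces to one identity for a scalar density, whose whole integrand is
dominated at once. Apart from basic integration theory, we quote only the
divergence theorem and the Sobolev embedding. The integration by parts is that
of \cite{RV}, and goes back to classical potential theory \cite{Gunter}. The
standard bounds in Eq.~\ref{eq:flat} and Lemma~\ref{lem:pot} also appear in
\cite{RV}, as Lemmas 3 and 2, and are proved here in a few lines.

Sections~\ref{subsec:def} and \ref{subsec:notations} fix the setting, and
Section~\ref{subsec:theo} contains the theorem and its entire proof.
Section~\ref{subsec:3D} applies the same idea to a 3D current layer.

\section{Laplace force on a current-sheet}

\subsection{Definition of the force as a limit}\label{subsec:def}

Let $S\subset\R^3$ be the CWS and $\n$ its outward unit normal. Omitting the
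factor $\frac{\mu_0}{4\pi}$, a surface-current of density $\jj$ generates at
$\z\notin S$ the field
\begin{equation}\label{eq:BS}
  \BS(\jj)(\z)=\int_S \jj(\x)\times\K(\z-\x)\,d\x,
  \qquad \K(\w)=\frac{\w}{|\w|^3}.
\end{equation}
For $\z\in S$ the kernel is not integrable. Following \cite{RV}, one therefore
sets, for $\y\in S$ and small $\eps>0$,
\begin{equation}\label{eq:Leps}
  \LL_\eps(\jone,\jtwo)(\y)=\tfrac12\,\jone(\y)\times
  \big[\BS(\jtwo)(\y+\eps\n(\y))+\BS(\jtwo)(\y-\eps\n(\y))\big],
\end{equation}
and defines the force of $\jtwo$ on $\jone$ by letting $\eps\to0$.

\subsection{Notations}\label{subsec:notations}

\begin{itemize}
\item $S$ is a smooth compact embedded surface without boundary, and $d\x$ is
  its area measure. In \cite{RV} it is a torus, but the genus plays no role.
\item $\langle\cdot,\cdot\rangle$ is the scalar product of $\R^3$, and $j^i$
  are the components of $\jj$ in an orthonormal basis $(\e_1,\e_2,\e_3)$.
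\item $\pi_\x$ is the orthogonal projector onto $T_\x S$. The surface gradient
  $\nabla_S$ and the surface divergence $\dive_\x$ always act on $\x$. For a
  tangent vector $V$,
  \[
    (V\cdot\nabla_S)\jj=\sum_i\langle V,\nabla_S j^i\rangle\e_i,
    \qquad\text{and}\qquad
    \dive_\x(\pi_\x)=\sum_k\dive_\x(\pi_\x\e_k)\,\e_k .
  \]
  The latter is a smooth, hence bounded, function on $S$.
\item $H^1(S)$ is the completion of $\mathcal C^\infty(S)$ for the norm
  $(\int_S f^2+|\nabla_Sf|^2)^{1/2}$, and $\XH$ is the space of tangent fields
  with components in $H^1(S)$. By the Sobolev embedding \cite{Hebey},
  $|f|_{L^q}\le C_q|f|_{H^1}$ for all $1\le q<\infty$.
\item For $\x,\y\in S$ we write
  \[
    r=|\y-\x|,\qquad \rho=\sqrt{r^2+\eps^2}.
  \]
  Polar coordinates in finitely many charts show that
  \begin{equation}\label{eq:int}
    \sup_{\y\in S}\int_S r^{-\alpha}\,d\x<\infty\qquad\text{for }\alpha<2.
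  \end{equation}
\item The constants $C$, and those implied by $O(\cdot)$, depend only on $S$
  and on the exponents shown as subscripts.
\end{itemize}

\subsection{Theorem: explicit expression of the force}\label{subsec:theo}

\begin{theorem}[Robin and Volpe]\label{th:main}
Let $1\le p<\infty$ and $\jone,\jtwo\in\XH$. As $\eps\to0$,
$\LL_\eps(\jone,\jtwo)$ converges in $L^p(S,\R^3)$, and almost everywhere, to
the field $\LL(\jone,\jtwo)$ whose value at $\y$ is
\begin{align}
  &-\int_S\frac1r\big[\dive_\x(\pi_\x\jone(\y))
      +\pi_\x\jone(\y)\cdot\nabla_S\big]\jtwo(\x)\,d\x \label{eq:L1}\\
  &+\int_S\langle\jone(\y),\n(\x)\rangle
      \frac{\langle\y-\x,\n(\x)\rangle}{r^3}\,\jtwo(\x)\,d\x \label{eq:L2}\\
  &+\int_S\frac1r\big[\langle\jone(\y),\jtwo(\x)\rangle\dive_\x(\pi_\x)
      +\nabla_S\langle\jone(\y),\jtwo(\x)\rangle\big]\,d\x \label{eq:L3}\\
  &-\int_S\langle\jone(\y),\jtwo(\x)\rangle
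      \frac{\langle\y-\x,\n(\x)\rangle}{r^3}\,\n(\x)\,d\x. \label{eq:L4}
\end{align}
The map $\LL:\XH\times\XH\to L^p(S,\R^3)$ is bilinear and continuous.
\end{theorem}

All the analysis concerns a scalar density $f\in H^1(S)$ and the operator
\begin{equation}\label{eq:Teps}
  \T_\eps f(\y)=\int_S f(\x)\,\K_\eps(\y,\x)\,d\x,\qquad
  \K_\eps(\y,\x)=\frac12\sum_\pm\K(\y-\x\pm\eps\n(\y)).
\end{equation}
We simplify $\K_\eps$ in Sec.~\ref{subsec:kernel}, find the limit of
$\T_\eps f$ in Sec.~\ref{subsec:limit}, and read off the force in
Sec.~\ref{subsec:force}.

\subsubsection{Proof: the averaged kernel}\label{subsec:kernel}

Let $\delta\in\mathcal C_c^\infty(\R^3)$ agree near $S$ with the signed
distance to $S$, so that $\delta=0$ and $\nabla\delta=\n$ on $S$. Taylor's
formula for $\delta(\y)-\delta(\x)=0$, centered at $\x$ or at $\y$, gives
\begin{equation}\label{eq:flat}
  \langle\y-\x,\n(\x)\rangle=O(r^2),\qquad
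  \langle\y-\x,\n(\y)\rangle=O(r^2).
\end{equation}
Hence both displaced points lie at nearly the same distance $\rho$ from $\x$:
\begin{equation}\label{eq:dist}
  |\y-\x\pm\eps\n(\y)|^2=\rho^2\pm2\eps\langle\y-\x,\n(\y)\rangle
  =\rho^2\,(1+O(\eps)).
\end{equation}
Take $\eps$ so small that the last factor is at least $1/2$. Then
$\y\pm\eps\n(\y)\notin S$, and raising Eq.~\ref{eq:dist} to the power $-3/2$
yields
\[
  \K(\y-\x\pm\eps\n(\y))=\frac{\y-\x\pm\eps\n(\y)}{\rho^3}
  +O\Big(\frac{\eps}{\rho^2}\Big).
\]
The denominator no longer depends on the sign, so the terms $\pm\eps\n(\y)$
cancel in the mean:
\begin{equation}\label{eq:key}
  \boxed{\;\K_\eps=\frac{\y-\x}{\rho^3}+\E_\eps,\qquad
  |\E_\eps|\le C\frac{\eps}{\rho^2}.\;}
\end{equation}

\subsubsection{Proof: passage to the limit}\label{subsec:limit}

The main term in Eq.~\ref{eq:key} is the gradient in $\R^3$ of the smooth
function $\x\mapsto1/\rho$. Its tangential part is therefore
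$\nabla_S(1/\rho)$, and its normal part is
$\rho^{-3}\langle\y-\x,\n(\x)\rangle\n(\x)$. We integrate the former by parts,
using $\int_S\dive_\x(\rho^{-1}f\,\pi_\x\e_k)\,d\x=0$ for $k=1,2,3$. For smooth
$f$, and by density for all $f\in H^1(S)$, this gives
\begin{equation}\label{eq:ibp}
  \T_\eps f(\y)=\int_S\Big[-\frac{\nabla_Sf+f\dive_\x(\pi_\x)}{\rho}
  +\frac{\langle\y-\x,\n\rangle}{\rho^3}\,f\n+f\,\E_\eps\Big]d\x,
\end{equation}
where $f$ and $\n$ are evaluated at $\x$.

Put $h=|f|+|\nabla_Sf|\in L^2(S)$. Since $\rho\ge r$ and $\rho\ge\eps$,
Eqs.~\ref{eq:flat} and \ref{eq:key} bound the whole integrand by $Ch/r$,
independently of $\eps$. The usual proof of Young's inequality controls this
majorant.

\begin{lemma}\label{lem:pot}
For $0\le h\in L^2(S)$, let $Ih(\y)=\int_S h(\x)\,r^{-1}d\x$. Then
$|Ih|_{L^q}\le C_q|h|_{L^2}$ for all $1\le q<\infty$.
\end{lemma}
\begin{proof}
As $S$ has finite area, we may assume $q>2$. Write
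\[
  h\,r^{-1}=\big(h^2r^{-1}\big)^{\frac1q}\,\big(h^2\big)^{\frac12-\frac1q}\,
  \big(r^{-2+\frac2q}\big)^{\frac12}.
\]
H\"older's inequality and Eq.~\ref{eq:int} give
$Ih(\y)^q\le C_q|h|_{L^2}^{q-2}\int_Sh^2r^{-1}d\x$. Integrate in $\y$ and use
Eq.~\ref{eq:int} again.
\end{proof}

In particular $Ih(\y)<\infty$ for almost every $\y$. For $\x\ne\y$ we have
$\rho\to r$ and $\E_\eps\to0$. At every such $\y$, dominated convergence in
Eq.~\ref{eq:ibp} thus shows that $\T_\eps f(\y)$ tends to
\begin{equation}\label{eq:T}
  \T f(\y)=\int_S\Big[-\frac{\nabla_Sf+f\dive_\x(\pi_\x)}{r}
  +\frac{\langle\y-\x,\n\rangle}{r^3}\,f\n\Big]d\x .
\end{equation}
Moreover $|\T_\eps f|\le C\,Ih\in L^q(S)$. By dominated convergence in $\y$,
\begin{equation}\label{eq:conv}
  \T_\eps f\to\T f\ \text{ in }L^q
  \quad\text{and}\quad |\T f|_{L^q}\le C_q|f|_{H^1},
  \qquad 1\le q<\infty.
\end{equation}

\subsubsection{Proof: back to the force}\label{subsec:force}

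Expanding the double cross product in Eq.~\ref{eq:Leps}, we find
\begin{equation}\label{eq:LT}
  \LL_\eps(\jone,\jtwo)=\sum_i\langle\jone,\T_\eps j_2^i\rangle\,\e_i
  -\sum_i j_1^i\,\T_\eps j_2^i .
\end{equation}
Now $\jone\in L^{2p}$ by the Sobolev embedding. By Eq.~\ref{eq:conv} with
$q=2p$ and the Cauchy-Schwarz inequality, the right-hand side converges in
$L^p$, as well as almost everywhere, to the same expression with $\T$ in place
of $\T_\eps$. This limit is bilinear, and its $L^p$ norm is at most
$C_p|\jone|_{\XH}|\jtwo|_{\XH}$.

It remains to insert Eq.~\ref{eq:T}. The vector $\av=\jone(\y)$ does not depend
on $\x$, so
\[
  \langle\av,\dive_\x(\pi_\x)\rangle=\dive_\x(\pi_\x\av),\qquad
  \sum_i\langle\av,\nabla_Sj_2^i\rangle\e_i=(\pi_\x\av\cdot\nabla_S)\jtwo .
\]
The first sum in Eq.~\ref{eq:LT} therefore becomes integrals \ref{eq:L1} and
\ref{eq:L2}. The second, with its sign, becomes $-\T f(\y)$ for
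$f=\langle\av,\jtwo\rangle$, that is, integrals \ref{eq:L3} and \ref{eq:L4}.
Theorem~\ref{th:main} is proved. \qed

\begin{remark}\label{rmk:rate}
The proof also gives a rate. For $0<\theta<\min(1,2/p)$,
\begin{equation}\label{eq:rate}
  |\LL_\eps(\jone,\jtwo)-\LL(\jone,\jtwo)|_{L^p}
  \le C_{p,\theta}\,\eps^\theta\,|\jone|_{\XH}|\jtwo|_{\XH}.
\end{equation}
Indeed, $0\le1-r/\rho\le\eps/\rho$ and $1-(r/\rho)^3\le3\eps/\rho$, so the
integrands of Eqs.~\ref{eq:ibp} and \ref{eq:T} differ by at most
$Ch\,\eps/(r\rho)\le C\eps^\theta h\,r^{-1-\theta}$. Choose $q$ with
$\max(2,p)<q<2/\theta$. Then $\alpha=(1+\theta)/(\frac12+\frac1q)<2$ and
\[
  h\,r^{-1-\theta}=\big(h^2r^{-\alpha}\big)^{\frac1q}\,
  \big(h^2\big)^{\frac12-\frac1q}\,\big(r^{-\alpha}\big)^{\frac12}.
\]
As in Lemma~\ref{lem:pot}, it follows that
$|\T_\eps f-\T f|_{L^q}\le C_{q,\theta}\,\eps^\theta|f|_{H^1}$.
Eq.~\ref{eq:LT} and H\"older's inequality, with $\jone\in L^{pq/(q-p)}$, give
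Eq.~\ref{eq:rate}.
\end{remark}

\subsection{Consistency with a 3D current layer}\label{subsec:3D}

Robin and Volpe also spread the current uniformly over a layer of thickness
$\eps$, and sketch why the limiting force should be the same
\cite[Sec.~2.4]{RV}. In bilinear form, the quantity they consider is
\[
  \tilde\LL_\eps(\jone,\jtwo)(\y)=
  M_\eps\int_S\jone(\y)\times\big[\jtwo(\x)\times\K(\w)\big]d\x,
\]
where $\w=\y-\x+s\n(\y)-t\n(\x)$ and $M_\eps$ is the mean over
$(s,t)\in[-\frac\eps2,\frac\eps2]^2$. The argument above turns their sketch
into a proof.

\begin{proposition}
For $\jone,\jtwo\in\XH$ and $1\le p<\infty$, $\tilde\LL_\eps(\jone,\jtwo)$
converges to $\LL(\jone,\jtwo)$ in $L^p(S,\R^3)$.
\end{proposition}
\begin{proof}
In this proof let $\rho=\sqrt{r^2+(s-t)^2}$. Since $\n=\nabla\delta$ is
Lipschitz, we have $\w=\y-\x+(s-t)\n(\y)+O(\eps r)$. As in Eq.~\ref{eq:dist},
$|\w|=\rho(1+O(\eps))$, and so
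\[
  \K(\w)=\frac{\y-\x+(s-t)\n(\y)}{\rho^3}+O\Big(\frac{\eps}{\rho^2}\Big).
\]
The term $(s-t)\n(\y)/\rho^3$ is odd under the exchange of $s$ and $t$, so its
mean vanishes for $\x\neq\y$. Furthermore
\[
  M_\eps\frac{\eps}{\rho^2}\le\int_\R\frac{d\tau}{r^2+\tau^2}\le\frac Cr
  \qquad\text{and}\qquad M_\eps\frac{\eps}{\rho^2}\le\frac{\eps}{r^2}.
\]
Thus $M_\eps\K(\w)=M_\eps[(\y-\x)/\rho^3]+\tilde\E_\eps$, where
$|\tilde\E_\eps|\le C/r$ and $\tilde\E_\eps\to0$ for $\x\ne\y$.

Let $f$ and $h$ be as in Sec.~\ref{subsec:limit}. Wherever $Ih(\y)<\infty$, the
first of the two bounds allows us to exchange $M_\eps$ and $\int_S$.
Integrating by parts for each $s\ne t$, we find that
$M_\eps\int_Sf\,\K(\w)\,d\x$ equals the right-hand side of Eq.~\ref{eq:ibp}
with $\rho^{-1}$, $\rho^{-3}$, $\E_\eps$ replaced by $M_\eps\rho^{-1}$,
$M_\eps\rho^{-3}$, $\tilde\E_\eps$. The integrand has the same majorant $Ch/r$
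and the same pointwise limit as before. The rest of Secs.~\ref{subsec:limit}
and \ref{subsec:force} applies unchanged.
\end{proof}

\section{Summary and conclusions}

Seen from any point of a smooth surface, the two points $\y\pm\eps\n(\y)$ are
at the same distance $\rho$, up to a relative error $O(\eps)$. The mean of the
two Biot-Savart kernels is then a regularized gradient plus a negligible error
(Eq.~\ref{eq:key}). After one integration by parts (Eq.~\ref{eq:ibp}), a single
majorant gives the existence of the Laplace force, its expression and its
continuity, for all the currents and exponents covered in \cite{RV}. The same
computation shows that $\LL_\eps\to\LL$ in the norm of bilinear maps
(Remark~\ref{rmk:rate}), and that a thin current layer has the same limiting
force (Sec.~\ref{subsec:3D}).

\end{document}
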